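# On the exponential worst case of bush-based and path-based decomposition methods for network equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for network equilibrium optimize the flow of each origin over a restriction of its feasible set, given by an acyclic subnetwork (a bush) or by a list of paths, and then update the restriction. We prove that both kinds of restriction can require exponentially many updates, already with one origin and affine costs. The main result concerns bush-based methods that start from the free-flow shortest path tree, equilibrate each bush to inverse polynomial accuracy, keep the used links and admit all shortcuts. On a family of networks with $m$ links, every such method needs $2^{\Omega(m)}$ updates to bring the relative gap below a threshold of order $1/m$. For exact equilibration this is tight up to the constant in the exponent. For column generation that starts from the free-flow assignment and adds one shortest path per iteration, we prove a $2^{\Omega(m)}$ bound on planar acyclic networks. It holds even if no path is discarded and path costs are equalized only within a factor $3/2$.

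**Keywords:** Network equilibrium; Decomposition methods; Origin-based assignment; Column generation; Worst-case complexity

## 1. Introduction

We study the network equilibrium problem

$$\min_x\ f(x)=\sum_{e}\int_0^{v_e}t_e(s)\,ds,\qquad \text{s.t.}\quad v=\sum_o x_{(o)},\quad x\in\prod_o\mathcal F_o, \tag{1}$$

where $e$ ranges over the $m$ links of a directed network, the costs $t_e$ are continuous, nonnegative and nondecreasing, and $\mathcal F_o$ is the set of link flows that serve the demands of origin $o$.

Cassioli, Di Lorenzo and Sciandrone [3] analyzed block descent methods in which each factor set is replaced by a *restriction* that changes with the iterate. Their convergence theorem assumes that there are finitely many possible restrictions. It leaves open how many of them a method actually visits, although the purpose of using restrictions is to avoid an exponential enumeration.

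Two kinds of restriction appear in the experiments of [3]. A *path restriction* contains the used paths and a shortest path, possibly together with earlier paths. It underlies column generation [12] and simplicial decomposition [9,11]. A *bush restriction* allows every flow on an acyclic subnetwork. It underlies Origin-Based Assignment [1], which is the benchmark of [3], and its successors [5,14]; see [2] for a survey. A bush can contain exponentially many paths, and one update admits all improving links at once. One might therefore expect a polynomial number of bush updates to suffice.

We prove that this expectation is false. Our results are the following.

(i) Suppose that a bush-based method solves its subproblems to inverse polynomial accuracy, keeps the used links and admits all shortcuts. Then it can need $2^{\Omega(m)}$ updates to reach a relative gap of order $1/m$ (Theorem 1). The subproblem solver is arbitrary, and all other links may be selected by any rule, including rules with memory.

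(ii) Suppose that a path-based method adds one shortest path per iteration and equalizes path costs within a factor $3/2$. Then it can generate $2^{\Omega(m)}$ distinct paths while the relative gap stays above $4/5$ (Theorem 2). This covers the exact decomposition scheme with path restrictions of [3].

Both results use one origin, affine costs, data of polynomial encoding length, and the usual free-flow starting point. Such instances can be solved in strongly polynomial time by other means [15], so the difficulty comes from the restrictions.

The slopes of our cost functions have exponentially large ratios, and the results do not describe typical road networks. Nor do they cover methods that update the restriction before reaching the stated accuracy, such as the one-step algorithms of [3].

To our knowledge, no superpolynomial lower bound was known for bush-based methods. The linear rates for corrective Frank–Wolfe methods in [10] depend on condition numbers, and do not give polynomial bounds. The closest lower bounds are those of Zadeh [16] for minimum cost flow algorithms, and those of De Loera, Haddock and Rademacher [4] and of Disser and Mosis [6] for Wolfe's minimum-norm-point method. In [4,6] one point is inserted at a time, and a linear number of points are repeatedly deleted and reinserted. Those examples address neither the insertion of all improving variables at once nor the retention of all columns.

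Three earlier ideas are used. A binary counter controlled by delays of increasing length comes from the lower bounds of Friedmann [8] and Fearnley [7] for strategy and policy iteration. The electrical view of flows and the cut argument in Proposition 2 belong to the theory of monotone networks [13]. The nested networks of Section 5 follow the doubling pattern of [16].

Section 2 defines the bush-based framework. Section 3 shows that it is forced to simulate a class of switching circuits. Section 4 builds a counter from these circuits and proves the main theorem. Section 5 treats path restrictions.

**Notation.** From now on there is one origin, denoted by $0$, and $D_i$ is the demand at node $i$. Parallel links are allowed. A link or path is *used* if it carries positive flow. If $\operatorname{dist}_i(x)$ is the cost of a shortest path to $i$ at the link flow $x$, the *relative gap* is

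$$r_{gap}(x)=1-\frac{\sum_iD_i\operatorname{dist}_i(x)}{\sum_ex_et_e(x_e)} .$$

We write $f^\star$ for the optimal value and $a^+=\max\{a,0\}$.

## 2. A bush-based decomposition framework

In Sections 2–4 every node other than the origin has positive demand.

**Definition 1.** A **bush** is an acyclic set $B$ of links containing a path from the origin to every node. For a feasible flow $x$ supported on $B$, let $L_i$ be the least cost of a path to $i$ in $B$, and let $U_i$ be the greatest cost of a path to $i$ made of used links. A link $e=(i,j)$ of the network is a **shortcut** if

$$U_i+t_e(x_e)<L_j. \tag{2}$$

The framework is given in Algorithm 1.

```
Algorithm 1: Bush-based Decomposition Algorithm (BDA)
let B_0 be a shortest path tree at zero flow;  k ← 0;
loop
    compute a feasible flow x^k supported on B_k;
    if r_gap(x^k) is small enough, stop;
    choose a bush B_{k+1};  k ← k+1;
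end
```

Our first assumption concerns the accuracy of the subproblems.

**Assumption 1.** For a given $\delta\ge0$, the labels of $x^k$ on $B_k$ satisfy $U_i-L_i\le\delta$ for every node $i$ and every $k$.

The case $\delta=0$ is exact minimization over the bush. The second assumption concerns the update.

**Assumption 2.** The bush $B_{k+1}$ contains every link used by $x^k$ and every shortcut at $x^k$.

The usual updates delete unused links and then add the links that pass a test, such as $U_i<U_j$, $U_i+t_e<U_j$ or $L_i+t_e<L_j$; see [1,5,14]. Since $L\le U$, condition (2) implies each of these tests. Assumption 2 can always be met, because $U$ does not decrease along used links and increases strictly along shortcuts.

**Proposition 1.** *Under Assumptions 1 and 2 with $\delta=0$, BDA reaches a solution of (1) within $2^m$ iterations, unless it stops earlier.*

**Proof.** Here $U=L$. If there is no shortcut, these labels are the shortest distances in the whole network, and $x^k$ is optimal. If $(i,j)$ is a shortcut, then $B_{k+1}$ supports $x^k$ and contains a path to $j$ cheaper than the used ones. Hence $f(x^{k+1})<f(x^k)$, and no bush occurs twice. □

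To handle inexact solutions we need a stability property that does not depend on the slopes of the costs.

**Definition 2.** Let $x$ be a feasible flow supported on a link set $B$, and let $\pi$ be node labels with $\pi_0=0$. The pair $(x,\pi)$ is a **$\delta$-equilibrium on $B$** if, for every $e=(i,j)\in B$,

$$\pi_j-\pi_i\le t_e(x_e)+\delta,\qquad\text{and}\qquad \pi_j-\pi_i\ge t_e(x_e)-\delta\ \text{ if }x_e>0 .$$

We have $L_j\le L_i+t_e$ on bush links and $U_j\ge U_i+t_e$ on used links. Thus Assumption 1 makes both $(x^k,L)$ and $(x^k,U)$ $\delta$-equilibria on $B_k$.

**Proposition 2.** *Let $(x,\pi)$ and $(\bar x,\bar\pi)$ be $\delta$-equilibria on the same set $B$, in a network with $p+1$ nodes. If $\bar x$ is positive on a spanning tree, then $|\pi_i-\bar\pi_i|\le2p\delta$ for all $i$.*

**Proof.** Sort the numbers $\pi_i-\bar\pi_i$, one of which is zero. It suffices to show that consecutive ones differ by at most $2\delta$. Suppose there is a larger gap, and let $X$ be the set of nodes above it.

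If $e=(i,j)\in B$ enters $X$ and $\bar x_e>0$, then

$$t_e(\bar x_e)\le\bar\pi_j-\bar\pi_i+\delta<\pi_j-\pi_i-\delta\le t_e(x_e),$$

so $x_e>\bar x_e$. Symmetrically, if $e$ leaves $X$ and $x_e>0$, then $x_e<\bar x_e$.

Therefore $x\ge\bar x$ on entering links and $x\le\bar x$ on leaving links, strictly wherever $\bar x$ is positive. The spanning tree crosses the cut, so the two flows have different net inflows into $X$. This is impossible, since they serve the same demands. □

## 3. Switching circuits

We now define a discrete system and show that BDA reproduces its evolution on a suitable network.

### 3.1. Definition and update rule

A **circuit** has cells $1,\dots,N$ and a root $0$ with value $V_0=0$. Each cell $y$ has a *parent* $p(y)<y$, an integer *offset* $\theta_y$, a *value* $V_y$ defined below, and a *free value*

$$O_y=V_{p(y)}+\theta_y .$$

A *switch* is an ordered pair $(i,j)$ of cells, and stands for the constraint $V_j\le V_i$. There are four kinds of cells.

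- A *constant* has parent $0$ and owns no switch.
- A *min-cell* $y$ has a *target* cell $q<y$ and owns the switch $(q,y)$.
- A *max-cell* $y$ has a target cell $q<y$. Either it owns the switch $(y,q)$, or it is *gated* and owns the two switches $(y,w)$ and $(w,q)$, where $w$ is its gate.
- A *gate* belongs to exactly one max-cell. Gates are numbered last and are neither parents nor targets.

There are at most $N$ switches. They form an undirected forest, because each cell has at most one target, which precedes it, and gates only subdivide edges.

Let $S$ be a set of switches. A max-cell or min-cell is *engaged* if all its switches are in $S$. The values $V_y=V_y(S)$ are defined in increasing order of $y$:

- an engaged max-cell has $V_y=\max\{O_y,V_q\}$;
- an engaged min-cell has $V_y=\min\{O_y,V_q\}$;
- a gate $w$ takes the value nearest to $O_w$ that satisfies those of its two switches that are in $S$;
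- every other cell has $V_y=O_y$.

All values are integers, and all constraints in $S$ hold.

The *bias* of a switch $e=(i,j)$ at $S$ is its violation when it is left out:

$$V_j(S\setminus\{e\})-V_i(S\setminus\{e\}).$$

Starting from a set $S_1$, the circuit evolves by

$$S_{k+1}=\{e:\ e\text{ has positive bias at }S_k\}. \tag{3}$$

The bias is $V_q-O_y$ for an ungated max-cell and $O_y-V_q$ for a min-cell. Such a cell reacts to its target with a delay of one step. A gate can prolong this delay.

Let $y$ be gated, with gate $w$ and target $q$. We call $O_w$ its *clock*. The clock is *above* if it exceeds both $O_y$ and $V_q$, and *below* if it is smaller than both. It *stalls* at time $k$ if it is on the same side at times $k-1$ and $k$.

**Proposition 3.** *Suppose that $(y,w)\in S_1$, and regard the clock as above before time $1$. Suppose also that, at times $1,\dots,k$, the clock is above or below and $V_q\ne O_y$. Then neither switch of $y$ has zero bias at $S_k$. Moreover, $y$ is engaged at time $k+1$ if and only if, at time $k$, we have $V_q>O_y$ and either $y$ is engaged or its clock stalls.*

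**Proof.** Let $\omega$ be the clock value after removal of the switch under consideration. The bias of $(y,w)$ is $\max\{\omega,V_q\}-O_y$ if $(w,q)\in S_k$, and $\omega-O_y$ otherwise. The bias of $(w,q)$ is $V_q-\min\{\omega,O_y\}$ if $(y,w)\in S_k$, and $V_q-\omega$ otherwise.

If $y$ is engaged and $V_q>O_y$, both biases are positive for any $\omega$. In every other case the removal leaves $V_y=O_y$ unchanged, so $\omega=O_w$. Thus the biases are nonzero, and:

- if the clock is above, then $(y,w)\in S_{k+1}$, while $(w,q)\in S_{k+1}$ exactly when $(y,w)\in S_k$ and $V_q>O_y$;
- if the clock is below, then $(w,q)\in S_{k+1}$, while $(y,w)\in S_{k+1}$ exactly when $(w,q)\in S_k$ and $V_q>O_y$.

Apply the same statements one step earlier, or the hypothesis on $S_1$ if $k=1$. They show that $(y,w)\in S_k$ exactly when $y$ is engaged or the preceding clock was above. Likewise, $(w,q)\in S_k$ exactly when $y$ is engaged or the preceding clock was below. The assertion follows. □

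An alternating clock therefore keeps a gated cell from becoming engaged: whenever one of its switches is admitted, the other is removed.

### 3.2. The network of a circuit

Fix a circuit with $N\ge2$ and an initial set $S_1$. Let $W\ge2$ be an integer bounding $|\theta_y|$, $|O_y(S)|$ and $|V_y(S)|$ for all $y$ and $S$. Put

$$\delta=\frac1{10N},\quad C=20W,\quad K=(N+2)C,\quad Q=\frac{4W+3N}{\delta},\quad G_y=Q^{N+1-y}.$$

The root is the origin. Each cell gives two nodes, $y$ and its *port* $\hat y$, each with demand $4WG_y$. Let $d_y$ be the depth of $y$ in the parent tree. Let $\beta_y$ be the total demand of $y$, its descendants and all their ports, so that $8WG_y\le\beta_y\le16WG_y$. The links are as follows.

| Kind | Link | Cost at flow $v$ |
|---|---|---|
| tree link, for each cell $y$ | $p(y)\to y$ | $C+\theta_y+(v-\beta_y)/G_y$ |
| tree link, for each cell $y$ | $y\to\hat y$ | $(N+1-d_y)C$ |
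| switch link, for each switch $(i,j)$ | $\hat\imath\to\hat\jmath$ | $\delta$ |
| return link, for each switch $(i,j)$ | $\hat\jmath\to\hat\imath$ | $\delta+Kv$ |
| direct link, for each node $\nu\ne0$ | $0\to\nu$ | $K_\nu v$ |

To define $K_\nu$, let $B'$ consist of the tree links, the switch links of $S_1$, and the return links of all other switches. This set is acyclic because the switches form a forest. Number the nodes other than the origin by $\rho(\nu)\in\{1,\dots,2N\}$ in a topological order of $B'$, and put

$$K_\nu=\rho(\nu)KD_1/D_\nu\ \ge K .$$

There are at most $6N$ links. At zero flow the direct links have cost zero, and all other links have cost in $(0,K)$. We identify each switch with its switch link. To a set $S$ of switches we associate the labels

$$\bar\pi_0=0,\qquad\bar\pi_y=d_yC+V_y(S),\qquad \bar\pi_{\hat y}=(N+1)C+V_y(S). \tag{4}$$

They lie in $[0,K-1]$.

**Proposition 4.** *Let $B$ contain all tree links, and let $S$ be its set of switches. Then:*

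(i) *there is a flow $\bar x$, positive on the tree, that forms a $\delta$-equilibrium on $B$ with the labels (4);*

(ii) *every $\delta$-equilibrium $(x,\pi)$ on $B$ uses all tree links and satisfies $|\pi_\nu-\bar\pi_\nu|\le2/5$ for all $\nu$.*

**Proof.** (i) Let $y$ be a cell with $V_y\ne O_y$. Then $V_y$ equals the value of an earlier cell, joined to $y$ by one switch of $S$ or by two switches through a gate. These switches hold with equality. They point away from $y$ if $V_y>O_y$, and toward $y$ otherwise. Send $G_y|V_y-O_y|$ units along them, and call this flow the *exchange* of $y$.

On each return link $\hat\jmath\to\hat\imath$ in $B$ put the flow $(V_i-V_j)^+/K$. On each direct link in $B$ put $\bar\pi_\nu/K_\nu$. There are at most $3N$ such flows, each at most $1$. Definition 2 now holds on all links of $B$ outside the tree. Let flow conservation determine the tree flows.

Removing $p(y)\to y$ or $y\to\hat y$ from the tree separates a set of nodes from the origin. This set contains $\hat y$ and no node of an earlier cell. The exchange of $y$ contributes $G_y(V_y-O_y)$ to its net outflow. Exchanges of earlier cells contribute zero, since both their endpoints lie outside it. The absolute value of the remaining contributions is at most

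$$2W\sum_{y'>y}G_{y'}+3N\le\frac{4W+3N}{Q}\,G_y=\delta G_y .$$

Hence, up to an error of at most $\delta G_y$, the flows on these two tree links are

$$\beta_y+G_y(V_y-O_y)\qquad\text{and}\qquad 4WG_y+G_y(V_y-O_y).$$

Both flows exceed $2G_y$. The cost of the first link is within $\delta$ of $C+\theta_y+V_y-O_y=\bar\pi_y-\bar\pi_{p(y)}$. The cost of the second equals $\bar\pi_{\hat y}-\bar\pi_y$. This proves (i).

(ii) Proposition 2 gives $|\pi_\nu-\bar\pi_\nu|\le4N\delta=2/5$. On the tree link $e=(p(y),y)$ it follows that

$$t_e(x_e)\ge t_e(\bar x_e)-4/5-2\delta\ge t_e(\bar x_e)-1 .$$

Thus $x_e\ge\bar x_e-G_y>0$. Since $e$ is used, the opposite estimate also applies, and $|x_e-\bar x_e|\le G_y$.

By conservation at node $y$, the flow of $x$ on $y\to\hat y$ falls short of that of $\bar x$ by at most $G_y+1+\sum_{y'>y}G_{y'}\le2G_y$. It is therefore positive. □

**Proposition 5.** *Suppose that no switch has zero bias at $S_1,\dots,S_T$. Consider any run of BDA on the above network that satisfies Assumptions 1 and 2 with $\delta=1/(10N)$. For $1\le k\le T+1$, the bush $B_k$ contains the tree and its set of switches is $S_k$.*

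**Proof.** The unique shortest path tree at zero flow consists of the direct links. At $x^0$ we have $L_\nu=U_\nu=\rho(\nu)KD_1$, so every link of $B'$ is a shortcut. Hence $B_1\supseteq B'$. A bush cannot contain both a switch and its return link, so the assertion holds for $k=1$.

Assume it for some $k\le T$. By Proposition 4(ii) the tree links are used, and so they remain in $B_{k+1}$. Let $e=(i,j)$ be a switch. There are three cases.

*Positive bias and $e\notin S_k$.* Then $V_j(S_k)-V_i(S_k)\ge1$. Proposition 4(ii) gives $L_{\hat\jmath}-U_{\hat\imath}\ge1/5>\delta$. Thus $e$ is a shortcut and belongs to $B_{k+1}$.

*Positive bias and $e\in S_k$.* If $e$ were unused, $(x^k,L)$ would be a $\delta$-equilibrium on $B_k\setminus\{e\}$. Proposition 4(ii), applied to this set, would give $L_{\hat\jmath}-L_{\hat\imath}\ge1/5$. This contradicts $L_{\hat\jmath}\le L_{\hat\imath}+\delta$. Thus $e$ is used and belongs to $B_{k+1}$.

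*Negative bias.* The pair given by Proposition 4(i) for $B_k\setminus\{e\}$ has $\bar\pi_{\hat\imath}-\bar\pi_{\hat\jmath}\ge1$. It is therefore also a $\delta$-equilibrium on $B_k$, and Proposition 2 gives $L_{\hat\imath}-U_{\hat\jmath}\ge1/5$. Either the return link of $e$ is used, or it has cost $\delta$ and is a shortcut. In both cases it belongs to $B_{k+1}$, so acyclicity excludes $e$.

The switches of $B_{k+1}$ are thus given by (3). □

## 4. An exponential lower bound for bush-based methods

We build a circuit with three parts. A counter emits a pulse when one of its bits is set. An amplifier enlarges this pulse until it can serve as a clock. A delay line turns it into alternating clocks, which last longer for higher bits. The lowest unset bit is then the first to be released by its gate.

### 4.1. The circuit

A **stage** with input cell $s$ and *level* $R$ has three cells:

- a constant $r$ of value $R$;
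- a max-cell $u$ with parent $s$, offset $0$ and target $r$;
- a min-cell $o$, the *output*, with parent $u$, offset $-1$ and target $s$.

The input is a *pulse* if $V_s\ge R+1$, and is *idle* if $V_s\le R-2$. The stage is in state $0$ if neither $u$ nor $o$ is engaged, in state $1$ if only $u$ is engaged, and in state $2$ if both are. The definitions give Table 1, in which no bias is zero.

**Table 1.** Behavior of a stage.

| Input | State | $V_u$ | $V_o$ | Next state |
|---|---|---|---|---|
| pulse | 0, 1 or 2 | $V_s$ | $V_s-1$ | 0 |
| idle | 0 | $V_s$ | $V_s-1$ | 1 |
| idle | 1 | $R$ | $R-1$ | 2 |
| idle | 2 | $R$ | $V_s$ | 2 |

If $u$ is gated and Proposition 3 applies, only the second row changes: the next state is $1$ if the clock stalls, and $0$ otherwise.

A *mirrored stage* interchanges max and min and has offset $+1$ in place of $-1$. Its pulses are at most $R-1$ and its idle inputs are at least $R+2$. By symmetry it has the same state transitions.

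Let $n\ge1$ and $h=4n$.

**The counter.** Connect $n$ gated stages in series, each output being the next input. Give them the levels $20h-1,20h-3,\dots$, and call them bits $n,n-1,\dots,1$ in this order. The input of bit $n$ is a constant of value $0$. The output of bit $1$ is called $z$.

By Table 1, the output of the $j$th stage lies in $[20h-2j,20h]$ if its input is a pulse or its state is $1$. Otherwise it lies in $[-j,0]$. In the first case it is a pulse for the next stage, and in the second it is idle. All pulses of the counter lie in $[19h,20h]$, and all idle values lie in $[-h,0]$.

**The amplifier.** It consists of five ungated cells and the four constants that serve as targets.

| Cell | Kind | Parent | Offset | Target |
|---|---|---|---|---|
| $a_1$ | max | $z$ | $0$ | constant $18h$ |
| $a_2$ | min | $a_1$ | $0$ | constant $h$ |
| $a_3$ | max | $z$ | $-17h$ | $a_2$ |
| $a_4$ | min | $a_3$ | $0$ | constant $-16h$ |
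| $a_5$ | max | $a_4$ | $10h$ | constant $27h$ |

**The delay line.** Put $c_0=a_5$. For $j=1,\dots,2n$, add an ungated mirrored stage with input $c_{j-1}$, level $-6h+2j-1$ and output $c_j$. The gate of bit $i$ has parent $c_{2i}$ and offset $0$.

We shall see that $c_0$ always equals $-6h$ (a pulse) or is at least $27h$ (idle). Then $c_j$ is at most $-6h+2j\le-5h$ if $c_{j-1}$ pulses or stage $j$ is in state $1$, and is at least $27h$ otherwise. A pulsing clock is thus below, and an idle clock is above, as Proposition 3 requires.

The circuit has $N=10(n+1)$ cells. Number the constants first, starting with the constant $r$ of bit $n$. Then number the max-cells and min-cells in their order of description, and finally the gates.

For any $S$, each value or free value is a sum of offsets along a decreasing sequence of cells. Such a sequence contains one constant, and at most $3n$ offsets $\pm1$. We may therefore take

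$$W=27h+17h+10h+h=55h .$$

Let $S_1$ consist of the switches of $a_1,\dots,a_4$ and the switch $(u,w)$ of each bit. All stages then start in state $0$.

### 4.2. The evolution of the circuit

Call a time *regular* if the following conditions hold:

(a) every bit is in state $0$ or $2$, and every delay stage is in state $0$, $1$ or $2$;

(b) the cells $a_2,a_3,a_4$ are engaged and $a_5$ is not;

(c) all clocks were idle at the preceding time.

Time $1$ is regular, with the convention of Proposition 3. At a regular time we read state $0$ as the digit zero and state $2$ as the digit one.

**Proposition 6.** *Suppose that $i$ is the lowest zero bit at a regular time. Then another regular time occurs $4i+6$ steps later, and no bias is zero during these steps. At the new time, bit $i$ is one, bit $i-1$ is one if it exists, and all lower bits are zero. Bits above $i$ keep their states throughout, and bit $i$ is in state $0$ at the first $4i+3$ times.*

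**Proof.** Shift time so that the given regular time is $0$, and put $\tau=4i+3$. We verify the following three descriptions together, by induction on time. At each time the states determine the counter values, then the amplifier values, and then the clocks. The clocks affect the counter only at the next time, so the argument is not circular.

*The delay line.* During $0,\dots,\tau+2$ the cell $c_0$ pulses only at time $0$, as shown below. In this interval $c_j$ pulses exactly at the even times not exceeding $2j$. Indeed, suppose that $c_{j-1}$ pulses at $0,2,\dots,2j-2$. Then stage $j$ is in state $0$ at times $1,3,\dots,2j-1$, in state $1$ at times $2,4,\dots,2j$, and in state $2$ afterwards.

By (c), the clock of bit $l$ therefore stalls, within this interval, exactly at the times from $4l+2$ onward.

*The counter.* If $l>i$, then $4l+2\ge\tau+3$. The clocks of these bits do not stall, their inputs are idle, and their states do not change. The bits below $i$ start in state $2$. Hence no state changes, and $z$ is idle, until bit $i$ enters state $1$ at time $\tau$.

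At time $\tau$ the output of bit $i$ pulses, and so do all lower outputs, including $z$. At time $\tau+1$ bit $i$ is in state $2$, all lower bits are in state $0$, and $z$ is idle. The clocks of the lower bits stall, so these bits are in state $1$ at time $\tau+2$.

At that time the input of bit $i-1$ is idle, while the inputs of all bits below it pulse. At time $\tau+3$, bit $i-1$ is therefore in state $2$ and all lower bits are in state $0$.

*The amplifier.* Its input $z$ is idle before time $\tau$, pulses at $\tau$, and is idle at $\tau+1$. Table 2 gives its values in units of $h$. The first row follows from (b). In each later row, the cells that are not engaged are those with negative bias in the preceding row. No bias is zero.

**Table 2.** Values of the amplifier, divided by $h$.

| Time | Not engaged | $z$ | $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ |
|---|---|---|---|---|---|---|---|
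| $0$ | $a_5$, possibly $a_1$ | $[-1,0]$ | $z$ or $18$ | $[-1,1]$ | $a_2$ | $-16$ | $-6$ |
| $1$ | possibly $a_2$ | $[-1,0]$ | $18$ | $1$ or $18$ | $a_2$ | $-16$ | $27$ |
| $2,\dots,\tau-1$ | none | $[-1,0]$ | $18$ | $1$ | $1$ | $-16$ | $27$ |
| $\tau$ | none | $[19,20]$ | $z$ | $1$ | $[2,3]$ | $-16$ | $27$ |
| $\tau+1$ | $a_1,a_3$ | $[-1,0]$ | $z$ | $z$ | $[-18,-17]$ | $a_3$ | $27$ |
| $\tau+2$ | $a_2,a_4$ | pulse or idle | $[18,20]$ | $a_1$ | $a_1$ | $a_1$ | $[28,30]$ |

The last column confirms the description of $c_0$. The last row gives (b) at time $\tau+3=4i+6$, and we have already obtained (a). Since $\tau+2$ is odd, all clocks are idle at that time, which gives (c). □

We can now prove the main result.

**Theorem 1.** *For every $n\ge1$ there is a network with one origin, at most $60(n+1)$ links, and affine costs with nonnegative coefficients, in which every coefficient and demand is a rational number of $O(n\log(n+1))$ bits, with the following property. Every run of BDA that satisfies Assumptions 1 and 2 with $\delta\le1/(100(n+1))$ has*

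$$r_{gap}(x^k)\ge\frac{10^{-4}}{n}\qquad\text{for all }k\le2^{n/2}.$$

**Proof.** Take the network of the circuit of Section 4.1. Its size, its data and the tolerance are as stated, because $N=10(n+1)$ and $W=220n$.

Call the transition in Proposition 6 a *round*. Let $F_j$ be the number of rounds needed to change bits $1,\dots,j$ from all zero to all one. After $F_{j-1}$ rounds, one further round sets bit $j$ and clears bits $1,\dots,j-2$. Hence

$$F_0=0,\qquad F_1=1,\qquad F_j=F_{j-1}+1+F_{j-2},$$

which gives $F_j+1\ge2^{j/2}$.

Each round lasts at least $10$ steps. Thus bit $n$ is in state $0$ at the first $10F_{n-1}+7\ge2^{n/2}$ times, and no bias is zero at these times. By Proposition 5, the run of BDA follows the circuit.

Let $1\le k\le2^{n/2}$. The cell $u$ of bit $n$ has value $0$, and its target, cell $1$, has value $20h-1$. The network contains a path of cost $2\delta$ from $\hat u$ to $\hat1$ through the port of the gate. By Proposition 4(ii),

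$$L_{\hat1}-\operatorname{dist}_{\hat1}(x^k)\ \ge\ L_{\hat1}-L_{\hat u}-2\delta\ \ge\ 20h-2\ \ge\ 19h .$$

The node $\hat1$ has at least one quarter of the total demand, and every used path costs at most $K=1100(N+2)h$. Consequently,

$$r_{gap}(x^k)\ge\frac{19}{4400(N+2)}\ge\frac{10^{-4}}n .$$

Finally, at $x^0$ every used path costs at least $KD_1\ge2K$, while every tree path costs at most $K$. Hence $r_{gap}(x^0)\ge1/2$. □

By Proposition 1 and Theorem 1, with one origin and exact subproblems, every update rule satisfying Assumption 2 takes $2^{\Theta(m)}$ iterations in the worst case.

One such rule takes exactly the used links and the shortcuts. This is the working set method that frees all variables with negative reduced cost, minimizes exactly, and fixes the variables that vanish. That method is therefore exponential for separable convex quadratic programs with network constraints.

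## 5. An exponential lower bound for path-based methods

We now consider one origin–destination pair and regard the iterates as path flows. Let $x^0$ place all demand on a shortest path at zero flow, and let $P^k$ be a shortest path at $x^k$.

**Assumption 3.** The flow $x^{k+1}$ uses only the initial path and paths among $P^0,\dots,P^k$. If $\mu$ is the greatest cost of a path used by $x^{k+1}$, then $P^k$ and every path used by $x^k$ have cost at least $2\mu/3$ at $x^{k+1}$.

Exact minimization over any set of generated paths that contains $P^k$ and the paths used by $x^k$ satisfies this assumption. It therefore covers the exact scheme with path restrictions of [3]. It also covers column generation and simplicial decomposition with exact subproblems, whether unused paths are kept or discarded.

### 5.1. The network

The notation of this section is independent of Sections 3 and 4. For $n\ge1$ put

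$$\ell_j=4\cdot3^{j-1},\quad \ell=\ell_{n+1},\quad M=10n\ell,\quad Q=8(n+1)M,\quad D=Q^{n+1}.$$

The network $H_0$ is a single *narrow* link $s_0\to d_0$ of level $0$, with cost $1+Mv$. We obtain $H_j$ from $H_{j-1}$ by adding nodes $s_j,d_j,p_j,q_j$ and eight links:

- two narrow links of level $j$, $s_j\to p_j$ and $q_j\to d_j$, with cost $Mv/Q^j$;
- the links $p_j\to s_{j-1}$ and $d_{j-1}\to q_j$, with cost $0$;
- two *bypasses*, $s_j\to s_{j-1}$ and $d_{j-1}\to d_j$, with cost $\ell_j$;
- the links $p_j\to d_j$ and $s_j\to q_j$, with costs $\ell_j-2$ and $\ell_j-1$ respectively.

The demand $D$ goes from $s_n$ to $d_n$. Between these nodes add a *main link* of cost $Mv/D$ and $n$ *relief links* of cost $\ell+Mv/D$.

The network is acyclic and has $9n+2$ links. It is planar: draw $p_j$ above $H_{j-1}$ and $q_j$ below it.

The *length* of a link or path is its cost at zero flow, and its *delay* is the rest of its cost. By induction, every path through $H_j$ contains a narrow link and has length at most $\ell_{j+1}-3$.

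We name four ways to cross $H_j$:

- $\mathsf T$ passes through $H_{j-1}$ using both narrow links of level $j$;
- $\mathsf E$ is the path $s_j,p_j,d_j$;
- $\mathsf F$ is the path $s_j,q_j,d_j$;
- $\mathsf B$ passes through $H_{j-1}$ using both bypasses.

Let $\mathsf Z$ denote the link of $H_0$. With $w_i\in\{\mathsf T,\mathsf B\}$, the *listed paths* of level $j\ge1$ are $w_n\cdots w_{j+1}\mathsf E$ and $w_n\cdots w_{j+1}\mathsf F$. Those of level $0$ are $w_n\cdots w_1\mathsf Z$. The *key* of a listed path of level $j$ is its narrow link of level $j$.

There are $3\cdot2^n-2$ listed paths. Order them lexicographically as $P_0\prec P_1\prec\cdots$, using $\mathsf T\prec\mathsf E\prec\mathsf F\prec\mathsf B$.

The *guards* of a listed path $P$ are the paths $w_n\cdots w_{i+1}\mathsf E$ and $w_n\cdots w_{i+1}\mathsf F$ for each letter $w_i=\mathsf B$ of $P$. If $P=w\mathsf F$, then $w\mathsf E$ is also a guard.

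Two consecutive listed paths have one of the forms

$$(w\mathsf{TB}\cdots\mathsf{BZ},\ w\mathsf E),\qquad(w\mathsf E,\ w\mathsf F),\qquad(w\mathsf F,\ w\mathsf{BT}\cdots\mathsf{TZ}). \tag{5}$$

In each case, every guard of $P_k$ is either $P_{k-1}$ or a guard of $P_{k-1}$.

### 5.2. The generated paths

Given a flow, let $\mu$ be the greatest cost of a used path. Call a link *blocked* if its delay exceeds $\mu/2$. No used path contains two blocked links.

**Proposition 7.** *Let $P$ be a listed path, and let a feasible flow use only the main link and listed paths $\preceq P$. Suppose that the main link and all guards of $P$ cost at least $2\mu/3$. Then:*

(i) *the main link carries at least $0.9D$, and $\mu\ge9\ell$;*

(ii) *every guard of $P$ is used and has a blocked key, and the same holds for $P$ if its cost is at least $2\mu/3$;*

(iii) *if $P$ is unused, its delay is less than $1$.*

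**Proof.** The main link costs at most $M$, so $\mu\le3M/2$. A narrow link of level $j$ therefore carries at most $3Q^j/2$. Each listed path contains its key, so the paths of level at most $j$ carry at most $4Q^j$ in total. Taking $j=n$ proves (i).

It also follows that the paths of level below $j$ cause a delay of at most $\eta=4M/Q$ on a narrow link of level $j$. Paths of higher level do not meet that link. Note that $(2n+1)\eta<1$.

Let $P$ have level $l$ and initial letters $w_n,\dots,w_{l+1}$. We prove the following statement for $j=n,\dots,l$:

$(I_j)$ Every used listed path of level at most $j$ begins with $w_n\cdots w_{j+1}$.

This is trivial for $j=n$. Assume $(I_i)$ for all $i\ge j$, and let $R$ be a listed path of level $j$ with this prefix.

The narrow links of $R$ other than its key have levels $i>j$ with $w_i=\mathsf T$. By $(I_i)$, a used path of such a level would come after $P$, so there is none. Each of these links thus has delay at most $\eta$. By $(I_j)$, the key of $R$ also has delay at most $\eta$ unless $R$ is used. In particular, an unused $R$ has delay less than $1$.

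If $R$ costs at least $2\mu/3$, the delay of its key exceeds $2\mu/3-\ell>\mu/2$. Then the key is blocked and $R$ is used.

Now let $j>l$. If $w_j=\mathsf B$, apply the last observation to the two guards of level $j$. Both narrow links of that level are blocked, so no used path has the letter $\mathsf T$ there. If $w_j=\mathsf T$, the paths beginning with $w_n\cdots w_{j+1}\mathsf B$ come after $P$ and are unused. In either case $(I_{j-1})$ follows.

Applying the observations about $R$ to the guards and to $P$ proves (ii) and (iii). □

**Theorem 2.** *On the planar acyclic network of Section 5.1, which has $9n+2$ links, affine costs and data of $O(n^2)$ bits, every sequence satisfying Assumption 3 has $P^k=P_k$ for $0\le k<3\cdot2^n-2$. For these $k$ the shortest path is unique, and*

$$r_{gap}(x^k)>\frac45,\qquad f(x^k)\ge\frac{2n}3f^\star .$$

**Proof.** We show by induction that $P_k$ is the unique shortest path at $x^k$, and that $x^k$ uses the main link and all guards of $P_k$.

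The flow $x^0$ uses only the main link. The path $P_0=\mathsf T\cdots\mathsf{TZ}$ has cost $1$ and no guards, and every other path costs at least $2$.

Let $k\ge1$. By Assumption 3, the main link, $P_{k-1}$ and the guards of $P_{k-1}$ cost at least $2\mu/3$ at $x^k$. Proposition 7 shows that they are all used, and that the keys of $P_{k-1}$ and its guards are blocked. By (5), these paths include the guards of $P_k$.

We may thus apply Proposition 7 to the unused path $P_k$. Its delay is less than $1$, so its cost is less than $\ell$. The main link, the relief links and all paths with a blocked link cost at least $\ell$.

It remains to show that any other path $R$ through $H_n$ without blocked links is longer than $P_k$ by at least $1$. Let $j$ be the highest level at which the two paths differ, and consider the letter of $P_k$ there.

- If it is $\mathsf T$, the part of $P_k$ in $H_j$ has length at most $\ell_j-3$, while that of $R$ has length at least $\ell_j-2$.
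- If it is $\mathsf E$, then (5) shows that all narrow links of $H_{j-1}$ are blocked. Thus $R$ chooses $\mathsf F$, which is longer by $1$.
- If it is $\mathsf F$, the link $s_j\to p_j$ is blocked. Thus $R$ uses a bypass, of length $\ell_j$.
- If it is $\mathsf B$, both narrow links of level $j$ are blocked, and no such $R$ exists.

This completes the induction.

The main link carries at least $0.9D$ throughout, so $r_{gap}(x^k)\ge1-\ell/(0.81M)>4/5$ and $f(x^k)\ge0.4MD$. Dividing the demand equally among the relief links gives

$$f^\star\le D\Big(\ell+\frac M{2n}\Big)=\frac{0.6\,MD}{n},$$

and the last inequality of the theorem follows. □
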